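\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Convergence Rates for Tree-based Subgroup Discovery in Longitudinal Data: Weakly Greedy Splitting with Refitted and Misspecified Working Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} The Subgroup Discovery for Longitudinal Data (SDLD) algorithm splits on a Wald statistic built from targeted maximum likelihood estimators that are refitted in every candidate subgroup. Its consistency theorem gives no rate, requires correct working models, and relies on the subgroups shrinking, which its assumptions do not ensure. We prove that, for a range of minimum node sizes and under regularity conditions on the data distribution, most subgroups shrink at a polynomial rate. This holds simultaneously for all trees whose splits attain a fixed fraction of the largest Wald statistic. It needs no additivity, no impurity decrease condition, and no random or balanced splits. We deduce a polynomial $L_2$ rate for the complete algorithm, including pruning and validation. The unpruned tree attains such a rate even when every working model depends incorrectly on the baseline covariates. With a single treatment time, it needs no correct model at all.

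\section{Introduction}

Electronic health records follow many patients through sequences of treatments, so they can show for whom a sustained treatment helps or harms the most. Such an analysis must search over subgroups while adjusting for dropout and for confounders that change over time. Yang et al.\ (2022b) proposed the SDLD algorithm for this purpose. It grows an interaction tree (Su et al., 2009; Yang et al., 2022a) by comparing longitudinal targeted maximum likelihood estimators (TMLEs; van der Laan and Gruber, 2012) between candidate subgroups.

Their main theorem asserts $L_2$ consistency under five assumptions. The outcome is bounded (B.1). The number of terminal nodes diverges and is $o(n/\log n)$ (B.2). The predictions have bounded derivatives in the nuisance parameters (B.3). In every subgroup, either the outcome models or the treatment and dropout models are correct (B.4). The fitted probabilities are bounded away from zero (B.5). No rate is given, and B.2 is a condition on the output of the algorithm. The approximation error is handled by appeal to Nobel (1996), who assumes that the cells shrink. Shrinkage does not follow from B.1--B.5, and Section 4 shows that the conclusion can fail.

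Existing theory for trees does not fill this gap. Results for greedy least squares trees assume an additive model (Scornet et al., 2015; Klusowski and Tian, 2024) or sufficient impurity decrease, meaning that one split can remove a fixed share of the variation in any cell (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026). Both conditions exclude pure interactions. Other results change the algorithm, by randomizing and balancing the splits (Wager and Athey, 2018), constraining the shape of the cells (Bettinger et al., 2026), or optimizing globally (Xu, Ghosh and Tan, 2026). For greedy causal trees, Cattaneo et al.\ (2025) study a constant effect under randomization and show that cuts near the edge of a node damage uniform accuracy. Doubly robust learners for time-varying treatments (Frauen et al., 2024; Garriga et al., 2026) reduce the problem to a regression, and leave open whether a greedy tree solves that regression.

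In this paper we prove shrinkage from conditions on the data distribution and obtain polynomial rates for SDLD. Assumptions B.2, B.3 and B.5 on the fitted objects are no longer imposed. For the unpruned tree, B.4 is replaced by a condition that leaves the dependence on baseline covariates nonparametric. To our knowledge these are the first rates for greedy trees that refit their nuisance models in every node. The main difficulty is that refitting perturbs each statistic by an amount that depends on all the data in the node, and a small perturbation can change all later splits. We therefore control every nearly greedy tree at once.

\section{Data structure and target parameter}

An observation is $\bm O=(\bm L_0,A_0,C_0,\dots,\bm L_K,A_K,C_K,Y)$, with covariates $\bm L_k$, binary treatments $A_k$, dropout indicators $C_k$ and final outcome $Y$. Overbars denote histories, and variables after dropout are recorded as zero. Write $X=\bm L_0\in[0,1)^J$ and let $V$ collect the other variables. Both $J$ and $K$ are fixed. For two treatment sequences $\bm a_1,\bm a_0$, the targets are
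\[
r(x)=\E[Y^{\bm a_1,\bm c=\bm 0}-Y^{\bm a_0,\bm c=\bm 0}\mid X=x],\qquad \delta(w)=\E[r(X)\mid X\in w],
\]
where $Y^{\bm a,\bm c=\bm 0}$ is the potential outcome under $\bm a$ without dropout. Errors are measured by $\|f\|^2=\int f^2\,dP_X$.

The tree is built from $n$ independent observations. The validation sample is independent of these and has size proportional to $n$. A \emph{box} $w$ is a product of half-open intervals in $[0,1)^J$. It has side lengths $h_j(w)$ and volume $|w|$, and it contains $N(w)$ of the $n$ observations. We put $m(w)=n|w|$.

\section{Subgroup Discovery for Longitudinal Data (SDLD) algorithm}

\subsection{Generalized interaction tree algorithm}

A cut in direction $j$ at $t$ divides a box $w$ into $v=w\cap\{x_j<t\}$ and $v'=w\setminus v$. It is permissible if both parts contain at least $\nu$ observations. Its splitting criterion is
\begin{equation}\label{eq:G}
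G=\frac{\{\widehat\delta(v)-\widehat\delta(v')\}^2}{\widehat{\Var}[\widehat\delta(v)]+\widehat{\Var}[\widehat\delta(v')]}.
\end{equation}
The initial tree $\widehat\psi_{\max}$ splits each node with at least $2\nu$ observations by a permissible cut that maximizes \eqref{eq:G}. More generally, fix $\tau\in(0,1]$ and call the tree \emph{weakly greedy} if each chosen cut attains at least $\tau$ times the maximum. The term is borrowed from Temlyakov (2000). The choice among such cuts may depend on the data in any way.

Subtrees always contain the root. A subtree $\psi$ has internal nodes $W_\psi$ and $|\psi|$ terminal nodes. Its split complexity is $\sum_{w\in W_\psi}(G_w-\lambda)$, where $G_w$ is the criterion of the cut at $w$. Weakest link pruning gives a nested sequence of subtrees. The sequence starts at $\widehat\psi_{\max}$ and contains a maximizer of split complexity for every $\lambda\ge0$ (Breiman et al., 1984, Chapter 10; LeBlanc and Crowley, 1993). The final tree $\widehat\psi$ is the member with the largest split complexity on the validation sample. We write $\widehat r_{\max}$ and $\widehat r$ for the functions equal to $\widehat\delta(w)$ on each terminal node $w$ of $\widehat\psi_{\max}$ and $\widehat\psi$, respectively.

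\subsection{Subgroup-specific treatment effect estimation}

\subsubsection{Identifiability}

As in Yang et al.\ (2022b), we assume consistency of potential outcomes, sequential exchangeability and positivity. The g-formula (Robins, 1986) then expresses $r(x)$ through the law of $V$ given $X=x$.

\subsubsection{Estimation}

For $\bm a\in\{\bm a_1,\bm a_0\}$, the following steps use only the observations in $w$.
\begin{enumerate}
\item Fit logistic regressions of each $A_k$ and $C_k$ on the past, among individuals still followed. Let $\widehat g_k$ be the fitted probability of following $\bm a$ without dropout through time $k$.
\item Put $Q^*_{K+1}=Y$. For $k=K,\dots,0$, regress $Q^*_{k+1}$ on $(\overline{\bm L}_k,\overline{\bm A}_k)$ among those with $\overline{\bm C}_k=\bm 0$, and predict at $\overline{\bm A}_k=\overline{\bm a}_k$. Obtain $Q_k^*$ from an intercept-only regression of $Q^*_{k+1}$, with these predictions as offset and with weights $I(\overline{\bm A}_k=\overline{\bm a}_k,\overline{\bm C}_k=\bm0)/\widehat g_k$.
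\item Average $Q_0^*$ over $w$.
\end{enumerate}
The difference of the two averages is $\widehat\delta(w)$. Apart from the intercept-only updates, each regression has an intercept and main effects for all earlier variables. Step 2 uses either the identity link or the logit link throughout. Variances are estimated by the sandwich formula, although any estimator of exact order $1/N(w)$ would serve.

Let $\delta^*(w)$ be the result of applying the same steps to the population law given $X\in w$. Double robustness (van der Laan and Gruber, 2012) gives $\delta^*(w)=\delta(w)$ when either all models in Step 1 or all outcome models in Step 2 are correct. Thus B.4 implies $\delta^*=\delta$. In general the two differ.

\subsection{Convergence of the SDLD algorithm}

We use the following conditions, for constants $B\ge2$ and $s\in(0,1]$.
\begin{enumerate}
\item[R.1] The covariates are bounded, $Y\in[0,1]$, and $X$ has a density $p$ with values in $[1/B,B]$. Among individuals still followed, the conditional means of $A_k$, $C_k$ and $Y$ given the past lie in $[1/B,1-1/B]$. (If dropout is impossible at some time, that variable and its model are omitted.) For each regression, let $z$ contain the intercept and the regressors other than $X$, and let $I$ indicate inclusion in the fit. The eigenvalues of $\E[Izz^\top\mid X=x]$ are at least $1/B$.
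\item[R.2] For every box, the asymptotic variance of $\sqrt{N(w)}\{\widehat\delta(w)-\delta^*(w)\}$ is at least $1/B$.
\item[R.3] A finite set $\mathcal T\subset(0,1)$ divides each axis into intervals, and hence the cube into \emph{blocks}. On each block, $r$, $p$ and $x\mapsto\E[f(V)\mid X=x]$ are $s$-H\"older with constant $B$, for every $1$-Lipschitz $f$ with $|f|\le1$.
\item[R.4] For every box $w$ and direction $j$, the cut points $t$ with $\delta^*(w\cap\{x_j<t\})\ge\delta^*(w\cap\{x_j\ge t\})$ form a union of at most $B$ intervals.
\item[R.5] For every $x$, once $X$ is deleted from the regressors, either the models in Step 1 or the outcome models in Step 2 are correct for the law of $V$ given $X=x$.
\end{enumerate}

Condition R.4 limits oscillation but asks for no signal: the contrast may vanish for every cut of a box on which $r$ varies. Condition R.5 allows the true intercepts and slopes to be unknown functions of $X$. When $K=0$ it always holds, because the reduced models are saturated. Appendix A proves the following sufficient conditions.

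\begin{proposition}\label{prop:suff}
Assume R.1. After $B$ is enlarged, the following hold.
\begin{enumerate}
\item[(a)] R.2 holds if Step 2 uses the identity link, the two regimes differ at time $K$, and the variance of $Y$ given the past is bounded away from zero.
\item[(b)] R.4 holds if $\delta^*=\delta$ and, on each block, $r$ and $p$ extend analytically to a neighborhood of the closed block.
\item[(c)] R.4 holds without correct specification if $(X,V)$ has a density $q(x,v)$ with respect to Lebesgue measure times a finite measure and, on each block, the functions $q(\cdot,v)$ have uniformly bounded holomorphic extensions to one complex neighborhood of the closed block.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Assume R.1--R.4 and fix $\tau\in(0,1]$. There are constants $\kappa>0$ and $C$ such that, if $(\log n)^2\le\nu\le n^\kappa$, then with probability at least $1-Cn^{-1/4}$ the following hold for every weakly greedy initial tree.
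\begin{enumerate}
\item[(a)] Under R.5 or B.4, $\ \|\widehat r_{\max}-r\|^2\le C(\log n)/\nu$.
\item[(b)] Under B.4, $\ \|\widehat r-r\|^2\le C(\lambda+\log n)/\nu$ for every $\lambda\ge0$.
\item[(c)] Under B.4, $\ \|\widehat r-r\|^2\le C\lambda n^{-\kappa}$ for every $\lambda\ge C\log n$.
\end{enumerate}
\end{theorem}

Part (b) covers the customary choice of $\lambda$ as a $\chi^2_1$ quantile, and gives the rate $n^{-\kappa}\log n$ when $\nu=\lfloor n^\kappa\rfloor$. By part (c), the choice $\nu=\lambda=\lceil(\log n)^2\rceil$ gives a polynomial rate without knowledge of $\kappa$. Appendix C derives Theorem \ref{thm:main} from the next result, which assumes nothing about correct specification.

\begin{theorem}\label{thm:shrink}
Assume R.1--R.4 and fix $\tau\in(0,1]$. There are $\kappa>0$ and $C$ such that, if $(\log n)^2\le\nu\le n^\kappa$, the following holds with probability at least $1-Cn^{-1/4}$. Every weakly greedy tree has a subtree $\psi^\circ$ with at most $n^{1-\kappa}$ terminal nodes. Apart from nodes of total volume at most $n^{-\kappa}$, each of these lies in one block and has diameter at most $n^{-\kappa/s}$.
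\end{theorem}

The proof is in Appendix B. Near any face of a node there are cuts on many scales, and noise usually makes one of them attractive. The face must then move before an unremarkable cut can be accepted elsewhere. Cuts in other directions renew the noise, so the face has to move again and again. A separate argument shows that little volume is lost in very thin slices along the way. That end cuts can be useful was argued by Ishwaran (2015).

\section{An effect modifier that no single split detects}

Let $K=0$ with no dropout, let $X$ be uniform on $[0,1)^3$, and let $A_0$ be a fair coin independent of $X$. Let $Y$ be Bernoulli with mean $1/2+A_0r(X)$, where
\[
r(x)=\{x_1+(2x_2-1)(2x_3-1)\}/8,
\]
and use linear outcome models. Conditions R.1--R.5 and B.4 hold, with R.2 and R.4 supplied by Proposition \ref{prop:suff}. Theorem \ref{thm:main} therefore gives a polynomial rate, although $r$ is not additive and violates sufficient impurity decrease on thin slabs $I\times[0,1)^2$.

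The same example shows that some upper bound on $\nu$ is necessary. Hiding an interaction behind a main effect is a familiar way to defeat greedy trees; see Biau et al.\ (2008) and Tan et al.\ (2024) for related constructions.

\begin{proposition}\label{prop:counter}
In this example take $\nu=\lceil n^{0.9}\rceil$, fix $\lambda$, and truncate fitted treatment probabilities to $[1/4,3/4]$. Then B.1--B.5 hold, but $\|\widehat r-r\|^2\ge1/576$ with probability tending to one.
\end{proposition}

\section{Discussion}

Refitting in small nodes removes bias from misspecified dependence on baseline covariates. Wager and Athey (2018) obtain the required localization by design. Theorem \ref{thm:shrink} shows that Wald splitting produces it unaided. Its proof uses TMLE only through properties (P1)--(P4) of Lemma \ref{lem:tmle}, so it applies to any subgroup estimator that satisfies these and R.4.

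Our analysis of pruning still uses B.4, because split complexity compares estimates in large nodes. Under R.5 one can instead summarize $\widehat r_{\max}$ by a smaller tree, in the spirit of Huang et al.\ (2025). Let $\widetilde r_\psi$ average the values $\widehat r_{\max}(X_i)$ over the terminal nodes of $\psi$, and choose $\psi$ to minimize $\sum_i\{\widehat r_{\max}(X_i)-\widetilde r_\psi(X_i)\}^2+\lambda|\psi|$. Comparison with $\widehat\psi_{\max}$ bounds the minimum by $\lambda n/\nu$. Since $N(w)\asymp m(w)$ on all nodes by Lemma \ref{lem:tmle}, Theorem \ref{thm:main}(a) gives $\|\widetilde r_\psi-r\|^2\le C(\lambda+\log n)/\nu$.

The results have limitations. The exponent $\kappa$ produced by the proof is very small, and we make no claim of optimality. Where sufficient impurity decrease holds, the cited results for least squares trees are sharper and allow growing dimension. Our conditions are also not a subset of B.1--B.5. Proposition \ref{prop:counter} shows that something must be added, but we do not know whether R.4 is needed. Finally, the argument moves faces continuously, so discrete baseline covariates are covered only by running the algorithm within their strata.

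\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. \emph{J. Mach. Learn. Res.} 9.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.

Cattaneo, M., Klusowski, J. and Yu, R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50.

Frauen, D., Hess, K. and Feuerriegel, S. (2024). Model-agnostic meta-learners for estimating heterogeneous treatment effects over time. arXiv:2407.05287.

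Garriga, T., Mesinovic, M., De Bretton-Gordon, L., Sanz, G., Brando, A. and Zhu, T. (2026). Doubly robust learning of heterogeneous survival treatment effects under time-varying treatments. arXiv:2610.26710.

Gou\'er\'e, J.-B. (2008). Subcritical regimes in the Poisson Boolean model of continuum percolation. \emph{Ann. Probab.} 36.

Huang, M., Tang, T. and Kenney, A. (2025). Distilling heterogeneous treatment effects: stable subgroup estimation in causal inference. arXiv:2502.07275.

Ishwaran, H. (2015). The effect of splitting on random forests. \emph{Mach. Learn.} 99.

Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.

Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.} 119.

LeBlanc, M. and Crowley, J. (1993). Survival trees by goodness of split. \emph{J. Amer. Statist. Assoc.} 88.

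Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. \emph{NeurIPS} 36.

Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. \emph{Ann. Statist.} 24.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. \emph{Ann. Statist.} 43.

Su, X., Tsai, C.-L., Wang, H., Nickerson, D. and Li, B. (2009). Subgroup analysis via recursive partitioning. \emph{J. Mach. Learn. Res.} 10.

Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Temlyakov, V. (2000). Weak greedy algorithms. \emph{Adv. Comput. Math.} 12.

van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15.

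van der Laan, M. and Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. \emph{Int. J. Biostat.} 8.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, J., Dahabreh, I. and Steingrimsson, J. (2022a). Causal interaction trees: finding subgroups with heterogeneous treatment effects in observational data. \emph{Biometrics} 78.

Yang, J., Mwangi, A., Kantor, R., Dahabreh, I., Nyambura, M., Delong, A., Hogan, J. and Steingrimsson, J. (2022b). Tree-based subgroup discovery in electronic health records: heterogeneity of treatment effects for DTG-containing therapies. arXiv:2208.14329.
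\par}

\appendix

\section{Properties of the subgroup-specific TMLE}

In the appendices $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $\tau$, the working models and the constants in the assumptions. For $\varepsilon\le1/4$, a box $w'$ is \emph{$\varepsilon$-close} to $w$ if corresponding endpoints in each direction $j$ differ by at most $\varepsilon h_j(w)$.

\begin{lemma}\label{lem:tmle}
Under R.1--R.3 there are functions $f_w$, vanishing off $\{X\in w\}$, with the following properties. Here $Z(w)=m(w)^{-1/2}\sum_if_w(\bm O_i)$.
\begin{enumerate}
\item[(P1)] $|f_w|\le C$, $\E f_w=0$ and $\E f_w^2\ge c|w|$.
\item[(P2)] If $w'$ is $\varepsilon$-close to $w$, then $|\delta^*(w)-\delta^*(w')|\le C\varepsilon$, and $|f_w-f_{w'}|\le C\varepsilon$ on $\{X\in w\cap w'\}$.
\item[(P3)] Suppose $w,w'$ differ only in side $j$, and both of these sides lie in an interval of length $y$ that avoids $\mathcal T$. Then $|\delta^*(w)-\delta^*(w')|\le Cy^s$.
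\item[(P4)] With probability at least $1-Cn^{-2}$, all boxes satisfy $N(w)\le C\{m(w)+\log n\}$, and all boxes with $m(w)\ge C\log n$ satisfy $N(w)\asymp m(w)$, $\widehat{\Var}[\widehat\delta(w)]\asymp1/m(w)$ and
\[
|Z(w)|\le C\sqrt{\log n},\qquad
\Big|\widehat\delta(w)-\delta^*(w)-\frac{Z(w)}{\sqrt{m(w)}}\Big|\le\frac{C\log n}{m(w)}.
\]
\end{enumerate}
If R.5 or B.4 also holds and $w$ lies in one block, then
\begin{equation}\label{eq:local}
|\delta^*(w)-r(x)|\le C\operatorname{diam}(w)^s\qquad(x\in w).
\end{equation}
\end{lemma}

\begin{proof}
Rescale $X\in w$ affinely to $U\in[0,1)^J$. This changes no fitted value. Let $P_w$ be the law of $(U,V)$ given $X\in w$. Stack the score functions in the order of fitting, and end with the equation defining the difference of averages. We obtain a smooth estimating function $\Psi_\theta(u,v)$ that does not depend on $w$. The last coordinate of $\theta$ is the treatment effect.

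Call a law $P$ of $(U,V)$ regular if $U$ has a density in $[B^{-2},B^2]$ and each conditional law of $V$ given $U$ is the law of $V$ given $X=x$ for some $x$. Every $P_w$ is regular. By R.1, each regression has a Gram matrix with eigenvalues at least $c$ under such a law.

Consider the regressions in order, and suppose the earlier coefficients are bounded. Then responses, offsets and weights are bounded. The weights are at least one on the included individuals, who have probability at least $c$. For a logit link, the conditional mean of the response lies in $[c,1-c]$. The concave population objective is therefore at least $-C$ at zero and at most $C-c|\vartheta|$ at the coefficient vector $\vartheta$. So its maximizer is bounded, and the Hessian there is at most $-c$ times the identity. Consequently $P\Psi_\theta=0$ has a unique root $\theta_P$. This root and the inverse of the block triangular Jacobian $\dot\Psi_P$ are bounded uniformly over regular laws.

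For another law $P'$, let $\eta$ be the supremum of $|(P'-P)\Psi_\theta|+|(P'-P)\nabla\Psi_\theta|$ over $|\theta-\theta_P|\le1$. If $\eta\le c$, the map $\theta\mapsto\theta-\dot\Psi_P^{-1}P'\Psi_\theta$ is a contraction of the ball of radius $C\eta$ about $\theta_P$. Its fixed point is the only root for $P'$, by concavity of each objective and definiteness of its Hessian. Taylor's formula gives
\begin{equation}\label{eq:perturb}
\theta_{P'}-\theta_P=-\dot\Psi_P^{-1}P'\Psi_{\theta_P}+O(\eta^2)=O(\eta),\qquad\dot\Psi_{P'}=\dot\Psi_P+O(\eta).
\end{equation}
For two regular laws, the $O(\eta)$ bounds hold trivially when $\eta>c$.

Let $\varphi_w$ be the last coordinate of $-\dot\Psi_{P_w}^{-1}\Psi_{\theta_{P_w}}$, and set $f_w=I(X\in w)\varphi_w|w|/\Pr(X\in w)$. Then (P1) follows from R.2. For $\varepsilon$-close boxes, the symmetric difference has volume $O(\varepsilon|w|)$ and the two rescalings differ by $O(\varepsilon)$. Thus $\eta\le C\varepsilon$, which gives (P2). In (P3), points of $w$ and $w'$ with the same $u$ lie in the same block, at distance at most $y$. Thus $\eta\le Cy^s$ by R.3.

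For (P4), apply Bernstein's inequality to $I(X\in w)$ and to its products with the entries of $\Psi_\theta$, $\nabla\Psi_\theta$ and $\Psi_\theta\Psi_\theta^\top$. These are bounded and have variance at most $C|w|$. Take a union bound over endpoints and bounded $\theta$ in a grid of mesh $n^{-3}$. Each sum is then within $C\{\sqrt{m(w)\log n}+\log n\}$ of its mean. This extends to all boxes with $m(w)\ge1$, because rounding changes $U$ by $O(n^{-2})$ and affects the membership of $O(\log n)$ observations. Smaller boxes are contained in boxes with $m(w)=1$. For $m(w)\ge C\log n$, the empirical law in $w$ therefore has $\eta\le C\sqrt{\log n/m(w)}$, and $N(w)/\{n\Pr(X\in w)\}-1$ obeys the same bound. Now \eqref{eq:perturb} and R.2 give (P4).

Under B.4, \eqref{eq:local} is immediate from R.3. Under R.5, let $P$ be the product of the uniform law of $U$ and the law of $V$ given $X=x$. The root for the models without $X$, extended by zero coefficients for $U$, solves the full equations. Indeed, each score for $U$ has mean $\E U$ times the mean intercept score. By double robustness the last coordinate of this root is $r(x)$. Comparing $P$ with $P_w$ in \eqref{eq:perturb} proves \eqref{eq:local}.
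\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(a) The function $\varphi_w$ is affine in $Y$, with a slope $\xi$ that depends on the past. Replace $Y$ by $Y+tI(A_K=a_{1,K})$. The added term is in the span of the regressors. So all predictions under $\bm a_1$ increase by $t$, and those under $\bm a_0$ are unchanged. Differentiating the estimating equations at $t=0$ gives $P_w[\xi I(A_K=a_{1,K})]=1$. Hence $P_w\xi^2\ge1$, and $P_w\varphi_w^2\ge P_w[\xi^2\Var(Y\mid\text{past})]\ge c$.

(b, c) We use the structure $\mathbb R_{\rm an}$ generated by semialgebraic sets and restrictions of analytic functions to compact cubes. In a family of subsets of $\mathbb R$ definable in this structure, the number of connected components is bounded (van den Dries, 1986). It is therefore enough that $\delta^*$ be definable as a function of the endpoints of $w$.

Split each integral over $w$ according to the blocks. The endpoints of each piece, in both the $x$ and the $u$ coordinates, are bounded semialgebraic functions of those of $w$. After rescaling the piece to the unit cube, its integral is analytic in these endpoints and in $\theta$, near a fixed compact set. In (b), $\delta^*(w)=\int_wrp/\int_wp$ is thus definable. In (c), $P_w\Psi_\theta$ is definable for $\theta$ in a fixed cube containing all the roots, and hence so is its unique root.
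\end{proof}

\section{Initial tree building step of the SDLD algorithm}

\subsection*{Reduction and notation}

For a cut with smaller part $v$ and larger part $v'$ (ties are broken arbitrarily), define
\begin{equation}\label{eq:T}
T=\Big|\sqrt{m(v)}\{\delta^*(v)-\delta^*(v')\}+Z(v)-\sqrt{m(v)/m(v')}\,Z(v')\Big|.
\end{equation}
The absolute value of the first term is the \emph{signal} of the cut. Direction $j$ is \emph{quiet} in $w$ if every cut in direction $j$ of every sub-box of $w$ has signal at most one.

For a constant $\Lambda\ge1$, call a cut \emph{admissible} if both parts have $m\ge1$ and every cut of the same box whose parts have $m\ge\Lambda\nu$ has statistic at most $\Lambda(1+T)$. On the event (P4), a permissible cut satisfies
\[
\sqrt G\asymp\sqrt{m(v)}\,|\widehat\delta(v)-\widehat\delta(v')|=T+O(\log n/\sqrt\nu)=T+O(1).
\]
We may therefore fix $\Lambda$ so that, on this event, all cuts in all weakly greedy trees are admissible. Their terminal nodes have $m\le C\nu$.

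Admissibility depends on the data only through $Z$. In Lemmas \ref{lem:max}--\ref{lem:contract} we let the sample size be Poisson with mean $n$, so that disjoint regions carry independent data. The probability of an event at sample size $n$ is at most $e\sqrt n$ times its Poisson probability. Suprema below run over Borel families described by finitely many real parameters, and are measurable after completion.

A box has \emph{shape} $\sigma\in\{0,1,\dots\}^J$ if $2^{-\sigma_j-1}<h_j\le2^{-\sigma_j}$ for all $j$. Write $|\sigma|=\sum_j\sigma_j$. If its lower endpoints lie in $[z_j2^{-\sigma_j},(z_j+1)2^{-\sigma_j})$, with $z_j$ integers, its \emph{frame} is
\[
F=[0,1)^J\cap\prod_j[z_j2^{-\sigma_j},(z_j+2)2^{-\sigma_j}),
\]
labelled by $(\sigma,z)$. A box lies in its frame and has comparable volume. There are $2^{|\sigma|}$ frames of shape $\sigma$, and each meets at most $3^J$ of them. For frames we put $m(F)=n2^{-|\sigma|}$, and $3F$ denotes the concentric triple. Given a direction $j$, a \emph{cross-section} $\Gamma$ of $F$ is the product of the other sides of some box with frame $F$. We write $\Gamma\times I$ for the box with that cross-section and $j$th side $I$.

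\subsection*{Noise near a face}

\begin{lemma}\label{lem:max}
Let $m(F)\ge1$, and let $\zeta(F)$ be the supremum of $|Z(w)|$ over boxes with frame $F$. Then $\E\zeta(F)^q\le C(q)$ for every $q\ge1$. If $m(F)$ exceeds a constant depending on $\varepsilon$, then $\E\sup|Z(w)-Z(w')|\le C\varepsilon^{1/3}$, where $w$ has frame $F$ and $w'$ is $\varepsilon$-close to $w$.
\end{lemma}

\begin{proof}
Condition on the number $N$ of observations in $3F$. Under the law given $X\in3F$, the functions $f_w$ are bounded and centered. By (P2) they have polynomial $L_2$ bracketing numbers, and $\varepsilon$-close boxes give functions at $L_2$ distance at most $C\sqrt\varepsilon$.

For a uniformly bounded class with $L_2$ radius $\eta$ and bracketing integral $\mathcal J(\eta)$, the supremum $M$ of the empirical process satisfies
\[
\E M\le C\mathcal J(\eta)\{1+\mathcal J(\eta)/(\eta^2\sqrt N)\},\qquad(\E M^q)^{1/q}\le C(q)(1+\E M)
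\]
(van der Vaart and Wellner, 1996, Lemma 3.4.2 and Theorem 2.14.5). Apply these to the functions and to their differences, for which $\mathcal J\le C\sqrt{\varepsilon\log(1/\varepsilon)}$. The lemma follows because $N/m(F)$ has bounded moments and $m(w')/m(w)=1+O(\varepsilon)$.
\end{proof}

Let $\beta\ge2$ be a constant, fixed in the next proof. Given $[a,a+\ell]\subset[0,1]$ and an integer $L$, put $y_t=a+\ell\beta^{-t}$ for $t=1,\dots,L$. Call $(F,j,a,\ell)$ \emph{$(u,L)$-flat} if there are a cross-section $\Gamma$, a point $a'\in[a,a+\ell\beta^{-2L}]$ and signs $\epsilon_1,\dots,\epsilon_L$ with at most $2B$ changes such that
\[
\epsilon_tZ(\Gamma\times[a',y_t))\le u\qquad(t=1,\dots,L).
\]
This event depends only on observations with $X_j\in[a,a+\ell)$ whose other coordinates lie in the projection of $F$.

\begin{lemma}\label{lem:flat}
Suppose that $u\ge1$, that $L\ge\exp(Cu^2)$, and that $m(F)2^{\sigma_j}\ell$ exceeds a constant depending on $L$. Then $(F,j,a,\ell)$ is $(u,L)$-flat with probability at most $C/L$.
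\end{lemma}

\begin{proof}
Put $\varepsilon=L^{-6}$ and choose $CL^{12J}$ cross-sections $\Gamma^\circ$ such that every cross-section is $\varepsilon$-close to one of them. Since $\beta^{-L}\le\varepsilon$, each $\Gamma\times[a',y_t)$ is then $\varepsilon$-close to $v_t=\Gamma^\circ\times[a,y_t)$. By Lemma \ref{lem:max} and Markov's inequality, outside an event of probability $CL\varepsilon^{1/3}=C/L$, all these replacements change $Z$ by at most one.

Fix $\Gamma^\circ$ and the signs. By (P1), the $Z(v_t)$ are centered, have variances in $[c,C]$, and have covariances bounded by $C\beta^{-|t-t'|/2}$. Fix $\beta$ so large that the covariance matrix has all eigenvalues in $[c,C]$. A Gaussian vector with this covariance can be written as $g+\sqrt c\,\xi$, with $\xi$ standard normal and independent of $g$. Outside probability $e^{-L}$ we have $|g|^2\le CL$, so at least half of the coordinates of $g$ are bounded by a constant. Given $g$, each of those coordinates independently has $\epsilon_t(g_t+\sqrt c\,\xi_t)>u+1$ with probability at least $e^{-Cu^2}$. The probability that this never happens is at most
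\[
e^{-L}+\exp(-Le^{-Cu^2}/2)\le2e^{-\sqrt L}.
\]

The summands of $(Z(v_t))_{t\le L}$ are bounded by $Cm(v_L)^{-1/2}$. By the multivariate Lindeberg theorem, the error in the Gaussian approximation is at most $e^{-\sqrt L}$, uniformly, once $m(v_L)$ is large in terms of $L$. A union bound over the cross-sections $\Gamma^\circ$ and the at most $CL^{2B}$ sign sequences finishes the proof.
\end{proof}

Given $F$ and $j$, call an interval $I$ \emph{loud} if some cross-section has $m(\Gamma\times I)\ge1$ and $|Z(\Gamma\times I)|>u_1$. The next lemma is an analogue of the existence of slow points of Brownian motion (Kahane, 1985). Its proof uses a recursion of the kind found in continuum percolation (Gou\'er\'e, 2008).

\begin{lemma}\label{lem:loud}
The constant $u_1$ can be chosen so that any given interval $I\subset[0,1]$ is covered by loud intervals of length at most $|I|/10$ with probability at most $1/4$.
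\end{lemma}

\begin{proof}
Let $q(y)$ be the supremum of this probability over $|I|=y$. Intervals that meet $I$ and have length in $(y/100,y/10]$ give boxes in a bounded number of frames. By Lemma \ref{lem:max}, for large $u_1$ the probability that any of them is loud is at most $1/8$. If none is loud, a cover of $I$ covers its first and last tenths by loud intervals of length at most $y/100$. These two events are independent. Thus $q(y)\le1/8+q(y/10)^2$. Since $q(y)=0$ for $y<1/n$, induction gives $q\le1/4$.
\end{proof}

\subsection*{Thin slices}

A \emph{chain} in $F$ is a finite sequence of boxes with frame $F$, each obtained from its predecessor by an admissible cut. The discarded parts are its \emph{slices}.

\begin{lemma}\label{lem:slice}
Let $F$ have shape $\sigma$, let $0\le D'\le D$, and suppose $m(F)2^{-D}\ge\nu\log n$. Fix the lower or upper face in direction $j$. Consider chains with the following property.
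\begin{quote}
$(*)$ Whenever a member is cut within $2^{-\sigma_j-D'}$ of that face, all cuts of that member within this distance of the face have signal at most one.
\end{quote}
Outside an event of probability at most $C(q)2^{-q(D-D')}$, for any $q\ge1$, every such chain satisfies the following bound. Its slices from that face of thickness at most $2^{-\sigma_j-D}$ have total volume at most $C2^{-c(D-D')}|F|$.
\end{lemma}

\begin{proof}
By symmetry, take the lower face. Put $u_2=\Lambda(u_1+3)+2$. Fix $L$ such that Lemma \ref{lem:flat} bounds the probability of $(u_2,L)$-flatness by $1/4$. Then fix a perfect square $b$ with
\[
\sqrt b\ge40\beta^{2L},\qquad2(eb)^22^{-\sqrt b/2}\le e^{-1}.
\]
Divide side $j$ of $F$ into $b^t$ equal intervals, called the intervals of level $t$. Set
\[
t_0=\lceil(D+D')/(2\log_2b)\rceil+1,\qquad t_1=\lfloor D/\log_2b\rfloor .
\]
We may assume $t_0<t_1$, as otherwise $D-D'$ is bounded.

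The larger parts of cuts of boxes with frame $F$ belong to a bounded number of frames. By Lemma \ref{lem:max} we may assume $\zeta\le cb^{t_0/2}$ on these frames. The last term of \eqref{eq:T} is then at most one in absolute value whenever the smaller part is no thicker than an interval of level $t_0$.

Let $\mathcal K$ be the set of lower endpoints in direction $j$ along the chain. Its gaps are the $j$th sides of the slices from the lower face. Call an interval of level $t$ \emph{full} if all $b$ of its subintervals of level $t+1$ meet $\mathcal K$.

\emph{Full intervals are unlikely.} Let $I$ have level $t$, with $t_0\le t<t_1$. Divide it into $\sqrt b$ equal windows $[a,a+\ell)$, and put $\ell'=\ell\beta^{-2L}$. Say that a window \emph{blocks} if $(F,j,a,\ell)$ is not $(u_2,L)$-flat and $I'=[a+\ell'/4,a+3\ell'/4]$ is not covered by loud intervals of length at most $\ell'/20$. By Lemmas \ref{lem:flat} and \ref{lem:loud}, windows of a given level block independently, each with probability at least $1/2$. These events do not refer to any chain.

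Suppose that $I$ is full and has a blocking window. Then $I'$ is covered by gaps of length at most $2|I|/b\le\ell'/20$. One of the gaps that meet $I'$, say $[a',a'')$, is not loud, and $a'\in[a,a+\ell']$. By $(*)$, the cut that made this gap has $T\le u_1+2$. Cutting the same box at $y_1,\dots,y_L$ would leave parts with $m\ge c\nu\log n\ge\Lambda\nu$. Admissibility and $(*)$ therefore give $|Z|\le u_2$ on the smaller part of each of these cuts. So the window is flat, a contradiction. Hence only intervals without a blocking window can be full. This property has probability at most $2^{-\sqrt b}$, independently within a level.

\emph{Counting.} Let $U_t$ be the number of intervals of level $t$ that meet $\mathcal K$. Put $N_t=b^t$ for $t\le t_0$ and $N_t=b^{t_0}(b-1/2)^{t-t_0}$ afterwards. If $U_{t_1}>N_{t_1}$, take the first $t$ with $U_{t+1}>N_{t+1}$. Then $t\ge t_0$, and the number of full intervals of level $t$ is at least $U_{t+1}-(b-1)U_t>N_t/2$.

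The intervals of level at most $t$ that meet $\mathcal K$ form a rooted subtree of the $b$-ary tree with at most $2N_t$ vertices. There are $\binom{bv}{v}/\{(b-1)v+1\}$ such subtrees with $v$ vertices, hence at most $(eb)^{2N_t}$ possibilities. There are at most $2^{N_t}$ choices for the set of full intervals of level $t$. So the probability that some chain produces this situation is at most
\[
(eb)^{2N_t}2^{N_t}2^{-\sqrt bN_t/2}\le e^{-N_t}.
\]
The sum over $t\ge t_0$ is within the stated bound. Outside these events $U_{t_1}\le N_{t_1}$. The gaps of length at most $2^{-\sigma_j-D}$ then occupy at most a fraction $2U_{t_1}b^{-t_1}\le2\{1-1/(2b)\}^{t_1-t_0}$ of the side.
\end{proof}

Consider a tree with admissible cuts. Shapes and lower endpoints are monotone along paths, and at most one child keeps the shape of its parent. So the nodes with frame $F$ form chains with disjoint first members, and there are at most $4^J$ of these chains. For $D\ge1$, a child of such a node with $h_j\le2^{-\sigma_j-D}$ is either a slice or a child of the last member of a chain. Taking $D'=0$ in Lemma \ref{lem:slice} gives
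\begin{equation}\label{eq:slice}
\E\sup\{\text{total volume of these children}\}\le C2^{-cD}|F|\qquad\text{if }m(F)2^{-D}\ge\nu\log n.
\end{equation}
The supremum is over all such trees in whose root $j$ is quiet.

\subsection*{Contraction of the remaining sides}

Fix a proper subset $S$ of the directions and a number $m_*\ge\nu\log n$. Consider trees whose root $R$ has frame $F$ and has all directions in $S$ quiet. Require that all cuts are admissible and that a node is cut exactly when $m>m_*$. For $\alpha\ge1$ put
\[
\omega(w)=\prod_{j\notin S}\frac{h_j(w)}{h_j(R)},\qquad\pi(w)=\frac{|w|}{|R|}\,\omega(w)^\alpha,\qquad\Phi(F)=\sup\sum_{w\text{ terminal}}\pi(w).
\]
The supremum is over these trees, and is zero if there are none. Thus $0\le\Phi(F)\le1$, and $\Phi(F)$ depends only on the data in $F$. Below, $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

\begin{lemma}\label{lem:contract}
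There are $\alpha\ge1$ and $\gamma\in(0,1]$, independent of $S$ and $m_*$, such that $\|\Phi(F)\|_4\le64\{m_*/m(F)\}^\gamma$ for every frame $F$.
\end{lemma}

\begin{proof}
We take $\gamma=1/d$ for a large integer $d$. The constants $c,C$ in this proof do not depend on $d$, although the required size of $n$ does. Let $F$ have shape $\sigma$ and put $H=\log_2\{m(F)/m_*\}$. The claim is $\|\Phi(F)\|_4\le2^{6-H/d}$, which is trivial for $H\le6d$. So assume $H>6d$, and assume inductively that the claim holds for frames with larger $|\sigma|$.

Sub-boxes of $R$ have shapes $\sigma'\ge\sigma$. Call $|\sigma'|-|\sigma|$ the \emph{depth}. We consider only frames that meet $F$ and have such shapes. Let $\mathcal G$ be the set of nodes at which a path first reaches depth at least $4d$. Nodes of smaller depth have $m>m_*$, so $\mathcal G$ partitions $R$.

\emph{Step 1.} For $6d\le D\le H$,
\begin{equation}\label{eq:tail}
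\E\sup\sum_{w\in\mathcal G:\ \operatorname{depth}(w)\ge D}\pi(w)\le Cd^J2^{-cD}.
\end{equation}
Indeed, the cut that creates such a node raises some $\sigma_j$ by at least $D-4d\ge D/3$. If $j\notin S$, then $\omega(w)\le2^{1-D/3}$. For $j\in S$, sum \eqref{eq:slice}, with $D-4d$ in place of $D$, over the frames of depth below $4d$. They have at most $Cd^J$ shapes, and those of one shape have total volume at most $C|R|$.

\emph{Step 2.} We can choose $\alpha$, depending on $d$, so that
\begin{equation}\label{eq:block}
\E\sup\sum_{w\in\mathcal G}\pi(w)\le Cd^{-4J-8}.
\end{equation}
Put $u=d^{1/4}$, $L=\lceil2^{d/3}\rceil$ and $\eta=\beta^{-2L}/16$, and choose $\alpha$ with $(1-\eta)^\alpha\le2^{-d}$. It suffices to bound the relative volume of the points $x\in R$ whose node in $\mathcal G$ has $\omega>1-\eta$. The path to that node never enters the smaller part of a cut in a direction outside $S$. We discard three sets of such points.
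\begin{enumerate}
\item[(i)] Points that lie in $3F'$ for a frame $F'$ of depth at most $5d$ with $\zeta(F')>u$. By Lemma \ref{lem:max}, their expected relative volume is at most $C(q)d^Ju^{-q}$. We take $q=20J+32$.
\item[(ii)] Points whose path contains a cut in a direction $j\in S$ that raises $\sigma_j$ by at least $d$. By \eqref{eq:slice}, these contribute at most $Cd^J2^{-cd}$.
\item[(iii)] For the remaining points, the first node of depth at least $d$ has depth below $2d$. Discard those that always enter the larger part from there on. Below each such node they fill at most one member of $\mathcal G$, so their relative volume is at most $C2^{-2d}$.
\end{enumerate}

Any other point $x$ passes from a node $w$ of depth in $[d,4d)$ to the smaller part of a cut in a quiet direction. This part has depth below $5d$, so it has $|Z|\le u$ by (i). The larger part $v'$ of \emph{any} cut of $w$ also has $|Z(v')|\le u$, because $x\in w\subset3v'$. The chosen cut therefore has $T\le2u+1$.

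Fix $j\notin S$, and put $\ell=2^{-\sigma_j}/8$ and $\ell'=\ell\beta^{-2L}$. Round the lower endpoint of side $j$ of $R$ down to a multiple $a$ of $\ell'/2$. There are at most $C\beta^{2L}$ possible values of $a$. Since $\omega(w)>1-\eta$, the lower endpoint of side $j$ of $w$ lies in $[a,a+\ell']$. Let $v_t=w\cap\{x_j<y_t\}$. It is the smaller part of its cut, and $m(v_t)\ge c\beta^{-L}m_*\ge\Lambda\nu$.

Put $\epsilon_t=1$ if $\delta^*(v_t)\ge\delta^*(w\setminus v_t)$, and $\epsilon_t=-1$ otherwise. By R.4 these signs change at most $2B$ times. Multiplication by $\epsilon_t$ makes the first term in \eqref{eq:T} nonnegative, so admissibility gives
\[
\epsilon_tZ(v_t)\le u':=\Lambda(2u+2)+u\qquad(t=1,\dots,L).
\]
Thus $x$ lies in a frame $F'$, of depth $D\in[d,4d)$ and with $\sigma_j'\le\sigma_j+1$, for which $(F',j,a,\ell)$ is $(u',L)$-flat.

For large $d$ we have $L\ge\exp(Cu'^2)$, so each such event has probability at most $C/L$ by Lemma \ref{lem:flat}. Fix $a$ and the shape of $F'$. The at most $C2^D$ frames fall into a bounded number of classes whose members have disjoint projections along direction $j$. Within a class the events are independent. By Chernoff's inequality, more than $C2^D/L$ of them occur with probability at most $C\exp(-2^D/L)$. The union bound over $a$ and the shapes is $Cd^J\beta^{2L}\exp(-2^d/L)\le C2^{-d}$. Outside that event, the remaining points have relative volume at most $Cd^J/L$. This proves \eqref{eq:block}.

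\emph{Step 3.} The terminal nodes below $w\in\mathcal G$ contribute at most $\pi(w)\Phi(F_w)\le\pi(w)$, where $F_w$ is the frame of $w$. Put $\varepsilon_D=d^{-4J-8}$ for $D<6d$, and $\varepsilon_D=d^J2^{-cD}$ otherwise.

Fix a shape of depth $D\in[4d,H)$. Let $M\le1$ be the supremum of $\sum\pi(w)$ over the members of $\mathcal G$ with this shape. Steps 1 and 2 give $\E M\le C\varepsilon_D$. Let $\Xi=2^{-D}\sum\Phi(F')^2$, summed over the frames of this shape, and put $\phi=2^{6-(H-D)/d}$. The induction hypothesis and the bounded overlap of frames give $\E\Xi\le C\phi^2$ and $\Var\Xi\le C2^{-D}\phi^4$. By the Cauchy--Schwarz inequality this shape contributes at most $C(M\Xi)^{1/2}$ to $\Phi(F)$, and
\[
\|(M\Xi)^{1/2}\|_4=\|M\Xi\|_2^{1/2}\le\{\|M\|_2\E\Xi+(\Var\Xi)^{1/2}\}^{1/2}\le C\phi\,(\varepsilon_D^{1/4}+2^{-D/4}).
\]
This bound does not need $M$ and $\Xi$ to be independent. Sum over shapes, and use \eqref{eq:tail} for depths at least $H$. We obtain
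\[
\frac{\|\Phi(F)\|_4}{2^{6-H/d}}\le C\sum_{D\ge4d}D^J2^{D/d}(\varepsilon_D^{1/4}+2^{-D/4})+C2^{H/d}\varepsilon_H^{1/4}.
\]
The terms with $D<6d$ add up to $O(1/d)$. The rest is exponentially small in $d$, uniformly in $H>6d$. For a large fixed $d$ the right side is at most one, which completes the induction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:shrink}}

Work on the event (P4). Put $\chi=s/10$, $\rho=s\gamma\chi/(4J\alpha)$ and $m_i=n^{\rho^i}$ for $i=1,\dots,J$. Take $\kappa$ so small that $\nu\log n\le m_J^\chi$.

\emph{Step 1: few points fall abruptly into a small node.} Call a passage from a node $w$ with $m(w)\ge m_J$ to a child $v$ \emph{abrupt} if $m(v)\le m(w)^\chi$. Let $F$ be the frame of $w$, with shape $\sigma$ and $\mu=m(F)$. Define $D'$ and $D$ by $\mu2^{-D'}=\mu^{4\chi}$ and $\mu2^{-D}=\mu^{2\chi}$. An abrupt child cut in direction $j$ has thickness at most $2^{-\sigma_j-D}$.

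We check $(*)$ at any node with frame $F$ whose face is farther than $y^\circ=2^{-\sigma_j}\mu^{6\chi-1}$ from $\mathcal T$. Let $\Delta$ be the contrast $\delta^*(v)-\delta^*(v')$ of the cut at distance $y^\circ$ from the face. By (P2) and (P3), the contrast of every closer cut differs from $\Delta$ by at most $C\mu^{(6\chi-1)s}\le C\mu^{-3\chi}$. Suppose the chosen cut is within $2^{-\sigma_j-D'}$ of the face. Admissibility and the bound on $Z$ in (P4) give
\[
c\mu^{3\chi}|\Delta|\le C\mu^{2\chi}|\Delta|+C\sqrt{\log n}.
\]
Hence $|\Delta|\le C\mu^{-3\chi}\sqrt{\log n}$. All cuts within $2^{-\sigma_j-D'}$ of the face therefore have signal at most $C\mu^{-\chi}\sqrt{\log n}\le1$, as required.

The face moves monotonically along a chain. Deleting the members whose face is within $y^\circ$ of $\mathcal T$ thus leaves a bounded number of chains that satisfy $(*)$. Abrupt children cut from this face of deleted members lie within $2y^\circ$ of $\mathcal T$ in direction $j$, so they have total volume at most $C\mu^{6\chi-1}|F|$. Abrupt children of last members add at most $C2^{-D}|F|$.

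Apply Lemma \ref{lem:slice} to all faces of the at most $Cn(\log n)^J$ frames with $m(F)\ge m_J$. With $q$ large, the total Poisson probability of failure is $O(n^{-2})$. After summing over frames, the points whose path has an abrupt passage have volume at most $C(\log n)^Jm_J^{-c}$. Discard them. Discard also the points with a coordinate within $m_J^{-1/s}$ of $\mathcal T$.

\emph{Step 2: the sides become short one after another.} Let $w_i(x)$ be the first node on the path of $x$ with $m\le m_i$. It exists because terminal nodes have $m\le C\nu$. For the retained points, $m_i^\chi\le m(w_i)\le m_i$. Define
\[
S_i(x)=\{j:h_j(w_i(x))\le m_i^{-1/s}\}.
\]
These sets increase with $i$. The set $S_1$ is nonempty, since $|w_1|\le n^{\rho-1}$ and $(1-\rho)/J\ge\rho/s$. By (P3), cuts of sub-boxes of $w_i$ in the directions of $S_i$ have signal at most $Cm_i^{-1/2}$. So these directions are quiet in $w_i$.

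Fix $i<J$ and a proper subset $S$, and use Lemma \ref{lem:contract} with $m_*=m_{i+1}$. For a shape with $m_i^\chi\le n2^{-|\sigma|}\le2^Jm_i$, each frame has $\|\Phi\|_4\le64m_i^{-\gamma\chi/2}$, because $\rho\le\chi/2$. By bounded overlap and Chebyshev's inequality, the average of $\Phi$ over the frames of this shape is at most twice that bound, outside Poisson probability $C2^{-|\sigma|}\le Cn^{\rho-1}$. When this holds for all such shapes,
\[
\int_{\{x\text{ retained}:\ S_i(x)=S\}}\ \prod_{j\notin S}\Big\{\frac{h_j(w_{i+1}(x))}{h_j(w_i(x))}\Big\}^\alpha dx\le C(\log n)^Jm_i^{-\gamma\chi/2}.
\]
If also $S_{i+1}(x)=S$, the integrand is at least $m_{i+1}^{-J\alpha/s}=m_i^{-\gamma\chi/4}$. So such points have volume at most $C(\log n)^Jm_i^{-\gamma\chi/4}$. Discard them for every $i$ and $S$. For each remaining point, $S_i$ grows strictly until it contains all directions. Hence all sides of $w_J(x)$ are at most $m_J^{-1/s}$, and $w_J(x)$ lies in one block.

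Let $\psi^\circ$ have the nodes $w_J(x)$ as its terminal nodes. Those reached without an abrupt passage have $m\ge m_J^\chi$. The others have total volume at most $n^{-c}$, and each has volume at least $1/n$. Thus $|\psi^\circ|\le n^{1-c}$, and the total discarded volume is at most $n^{-c}$.

None of the exceptional events depends on the tree. At sample size $n$ their total probability is at most $C(\log n)^Jn^{\rho-1/2}\le Cn^{-1/4}$. Decreasing $\kappa$ completes the proof.\qed

\section{Pruning step and consistency of the SDLD algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Theorem \ref{thm:shrink} and on (P4) for both samples.

(a) Each terminal node of $\widehat\psi_{\max}$ lies in a terminal node of $\psi^\circ$. By \eqref{eq:local}, its value of $\delta^*$ is within $Cn^{-\kappa}$ of $r(x)$, except for $x$ in a set of volume $n^{-\kappa}$, where both are bounded. By (P4), $|\widehat\delta-\delta^*|^2\le C(\log n)/\nu$ on every node. Since $n^{-\kappa}\le1/\nu$, part (a) follows.

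(b) Now $\delta^*=\delta$. Let $\mathcal A(\psi)$ be the squared $L_2$ distance from $r$ to its conditional mean over the terminal nodes of $\psi$. For a node $w$ with children $v,v'$, put
\[
\Delta_w=\frac{P_X(v)P_X(v')}{P_X(w)}\{\delta(v)-\delta(v')\}^2 .
\]
Splitting $w$ lowers $\mathcal A$ by exactly $\Delta_w$. Theorem \ref{thm:shrink} gives $\mathcal A(\widehat\psi_{\max})\le\mathcal A(\psi^\circ)\le Cn^{-\kappa}$. By (P4), on either sample,
\begin{equation}\label{eq:gain}
cn\Delta_w-C\log n\le G_w\le Cn\Delta_w+C\log n,
\end{equation}
and also
\begin{equation}\label{eq:risk}
\|\widehat r-r\|^2\le\mathcal A(\widehat\psi)+C|\widehat\psi|(\log n)/n.
\end{equation}

Unions and intersections of subtrees are subtrees. Suppose $\psi$ has split complexity at least that of $\psi\cup\psi'$. Then $\sum_{W_{\psi'}\setminus W_\psi}(G_w-\lambda)\le0$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:union}
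\mathcal A(\psi)\le\mathcal A(\psi')+\sum_{W_{\psi'}\setminus W_\psi}\Delta_w\le\mathcal A(\psi')+C(\lambda+\log n)|\psi'|/n.
\end{equation}
Use this on the validation sample with $\psi=\widehat\psi$ and $\psi'=\widehat\psi_{\max}$. Since $|\widehat\psi|\le|\widehat\psi_{\max}|\le n/\nu$, part (b) follows from \eqref{eq:risk}.

(c) Take $\lambda\ge C\log n$ with $C$ large enough that $G_w\le Cn\Delta_w+\lambda/2$. Suppose $\psi$ also has split complexity at least that of $\psi\cap\psi'$. Then $\sum_{W_\psi\setminus W_{\psi'}}(G_w-\lambda)\ge0$, so
\[
\lambda|W_\psi\setminus W_{\psi'}|\le Cn\sum_{W_\psi\setminus W_{\psi'}}\Delta_w\le Cn\mathcal A(\psi').
\]
Write $\mathcal R(\psi)=\mathcal A(\psi)+\lambda|\psi|/n$. The last display and \eqref{eq:union} give $\mathcal R(\psi)\le C\mathcal R(\psi')$.

Let $\psi_\lambda$ be a member of the pruning sequence that maximizes split complexity over all subtrees on the tree building sample. The comparison gives $\mathcal R(\psi_\lambda)\le C\mathcal R(\psi^\circ)$. The sequence is nested, so it contains $\widehat\psi\cup\psi_\lambda$ and $\widehat\psi\cap\psi_\lambda$. The comparison on the validation sample therefore gives $\mathcal R(\widehat\psi)\le C\mathcal R(\psi_\lambda)$. Finally $\mathcal R(\psi^\circ)\le C\lambda n^{-\kappa}$, and \eqref{eq:risk} proves (c).
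\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The outcome is bounded, the predictions are linear in their coefficients with bounded regressors, the treatment model is correct, and its fitted values are truncated. So B.1 and B.3--B.5 hold.

Work on (P4) for both samples, an event of probability $1-O(n^{-2})$. On it the truncation is inactive, by \eqref{eq:perturb}. Consider a node $I\times[0,1)^2$ with at least $2\nu$ observations, so that $|I|\ge c\nu/n$. Cuts in directions 2 and 3 have contrast zero, and hence $G\le C\log n$. Every permissible cut in direction 1 has a contrast of size $|I|/16$, and hence $G\ge c\nu^3/n^2-C\log n\ge cn^{0.7}$ on both samples.

By induction, all cuts are in direction 1. Each has validation statistic larger than $\lambda$, so $\widehat\psi=\widehat\psi_{\max}$. This tree has between $n/(2\nu)$ and $n/\nu$ terminal nodes, which gives B.2. But $\widehat r$ depends only on $x_1$, so
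\[
\|\widehat r-r\|^2\ge\E[(2X_2-1)^2(2X_3-1)^2]/64=1/576.\qedhere
\]
\end{proof}

\end{document}
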